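# 分割可能な一意経路文脈自由文法の質問学習：簡潔な証明と反例

Claude

*Autonomous unpublished manuscript*

**あらまし**　但馬と小谷の学習可能性定理を修正し，簡潔な証明を与える．仮説に任意の文脈自由文法を許せば，定理は規則上のすべての同値関係について成り立つ．仮説も分割可能な文法に限る場合は，同値関係が局所的かつ不変であれば成り立つ．条件を課さない場合には，指数回の質問を要する反例がある．

# Query learning of partitionable unique path grammars: a short proof and a counterexample

**Abstract**　Tajima and Kotani state that partitionable unique path context-free grammars are learnable in polynomial time from membership queries, equivalence queries and a unique path complete set. We give a short proof based on a shortest word on which the hypothesis errs. With context-free hypotheses, it covers every partition of the rules. With partitionable hypotheses, it covers every partition that ignores the names of nonterminals and admits all simple deterministic grammars. Some such condition is necessary. We exhibit a partition that forces exponentially many queries, so the theorem is false in its literal generality.

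## 1　Introduction

A context-free grammar with short rules can be learned efficiently if, besides making equivalence queries, the learner may ask whether a given nonterminal derives a given word [1][2]. Tajima and Kotani [8] study *unique path* grammars, in which this question becomes an ordinary membership query once a suitable context is known. They also fix an equivalence relation $\sim$ on rules, and write $\mathcal G(\sim)$ for the grammars that use at most one rule of each class. Their main theorem [8, Theorem 4] asserts that the unique path grammars in $\mathcal G(\sim)$ are learnable in polynomial time, with hypotheses in $\mathcal G(\sim)$, from queries and a sample containing the contexts.

That statement cannot be proved for every $\sim$, because it is false. We prove the following.

- For every $\sim$, the whole target class is learnable with context-free hypotheses (Theorem 4(a)).
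- The statement holds as written, with hypotheses in $\mathcal G(\sim)$, whenever $\sim$ is *local* and *invariant* (Theorem 4(b)). The argument of [8] uses both properties tacitly, and its only example, the simple deterministic grammars, has both.
- The statement fails for an explicit invariant relation over six letters, without any complexity assumption (Theorem 9).

The learner of [8] keeps a growing set of check words. In each round it forms a quotient of the contexts, rebuilds and filters the rules, and submits a family of base grammars. None of this is needed here. Our learner builds its candidates once, keeps one hypothesis, and only deletes. Positive and negative counterexamples are both handled by a single observation, equation (1).

Several ideas are borrowed. Tracing a counterexample to a faulty or missing rule is due to Shapiro [6], and Angluin [1][2] applied it to grammars. Testing a nonterminal through a context appears in Ishizaka [5], in Shirakawa and Yokomori [7], and in dual distributional learning [11]. Theorem 4(a) is essentially a combination of these two ideas. Learning with simple deterministic hypotheses from a representative sample is due to Tajima et al. [9][10]. The adversary in Section 4 is the standard one [3][4]. What we add are the lists of menus that keep the hypothesis in $\mathcal G(\sim)$, and the grammars used in the lower bound.

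## 2　Preliminaries and definitions

Fix a finite alphabet $\Sigma$ and an infinite supply of nonterminals. As in [8], every rule of a context-free grammar (CFG) $G=(N,\Sigma,P,S)$ has the form $A\to a\beta$ with $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le2$. We call this an *$(A,a)$-rule*. We write $L_G(\beta)$ for the set of terminal words derived from $\beta$, and $L(G)=L_G(S)$. No nonterminal derives the empty word $\varepsilon$. A *factor* of a word is a contiguous subword.

### 2.1　Partitionable CFGs

Let $\sim$ be an equivalence relation on rules that the learner can evaluate in polynomial time.

**Definition 1** A set of rules is *admissible* if no two distinct members are equivalent. The class $\mathcal G(\sim)$ consists of the CFGs whose rule sets are admissible.

**Definition 2** The relation $\sim$ is *local* if equivalent rules have the same left side and the same terminal. It is *invariant* if it is preserved by every permutation of the nonterminals.

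Two local invariant relations are of particular interest. Under equality, $\mathcal G(=)$ contains all CFGs. Under the relation $\sim_{\rm d}$ whose classes are the sets of $(A,a)$-rules, $\mathcal G(\sim_{\rm d})$ consists of the simple deterministic grammars. Locality says exactly that $\mathcal G(\sim)\supseteq\mathcal G(\sim_{\rm d})$.

Invariance is implicit in [8], where $\sim$ is applied to the learner's own nonterminals in place of the target's. Locality is implicit in the proof of [8, Lemma 7], which assumes that a base grammar has an $(A,a)$-rule whenever some candidate $(A,a)$-rule survives.

### 2.2　Unique paths and complete sets

**Definition 3** A pair $(u,v)\in\Sigma^*\times\Sigma^*$ is called a *context*. It is a *unique path* of a nonterminal $A$ of $G$ if $S\overset{*}{\Rightarrow}uAv$ and
$$L_G(A)=\{x\in\Sigma^*\mid uxv\in L(G)\}.$$
If every nonterminal has one, $G$ is a *unique path CFG*. A finite set $U\subset\Sigma^*$ is a *unique path complete set* (UPCS) if every nonterminal has a unique path $(u,v)$ such that $uxv\in U$ for some $x\in\Sigma^*$.

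We put $\|U\|=\sum_{w\in U}(|w|+1)$.

### 2.3　Queries

Let $G_t$ be the target grammar and $L_t=L(G_t)$. A *membership query* asks whether a word lies in $L_t$. An *equivalence query* submits a grammar $H$. The answer is "yes" if $L(H)=L_t$, and otherwise a counterexample from the symmetric difference $L(H)\mathbin\triangle L_t$.

A class of targets is *polynomial time learnable by* a class $\mathcal R$ of grammars if some deterministic algorithm, given any UPCS $U$ of $G_t$, submits only grammars in $\mathcal R$ and outputs a grammar in $\mathcal R$ for $L_t$. Its running time must be polynomial in $|\Sigma|$, $\|U\|$ and the length of the longest counterexample.

## 3　The learning algorithm

**Theorem 4** *Given a UPCS, membership queries and equivalence queries, the unique path CFGs in $\mathcal G(\sim)$ are polynomial time learnable*

*(a) by CFGs, for every $\sim$;*

*(b) by $\mathcal G(\sim)$, for every local invariant $\sim$.*

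Part (a) follows from (b) for the equality relation, since $\mathcal G(\sim)\subseteq\mathcal G(=)$. So assume that $\sim$ is local and invariant. The learner proceeds as follows.

1. Take contexts from $U$ as nonterminals, and list possible sets of $(A,a)$-rules for each pair $(A,a)$.
2. Submit the grammar formed by the first set of each list.
3. Find a shortest error inside the counterexample, delete the rule or set responsible, and return to step 2.

Sections 3.1–3.3 contain the entire proof of (a), and of (b) for simple deterministic grammars. Section 3.4 carries out step 1 for the other relations.

### 3.1　Candidates and menus

Let
$$C=\{(\varepsilon,\varepsilon)\}\cup\{(u,v)\mid uxv\in U\text{ for some }x\in\Sigma^*\},\qquad m=|C|\le 1+\|U\|^2 .$$
A *candidate* is a nonterminal $A$ labelled with a context $(u,v)\in C$. Its intended language is
$$[A]=\{x\in\Sigma^+\mid uxv\in L_t\},$$
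so one membership query decides whether $x\in[A]$. Put $[\varepsilon]=\{\varepsilon\}$ and $[AB]=[A][B]$. Since $U$ is a UPCS, each target nonterminal $Z$ has a context $c(Z)\in C$ whose intended language is $L_{G_t}(Z)$.

**Definition 5** A candidate $A$ is *genuine* if $[A]=L_{G_t}(Z)$ for some target nonterminal $Z$. A rule $A\to a\beta$ is *good* if all its nonterminals are genuine and $a[\beta]\subseteq[A]$. A *menu* for $(A,a)$ is an admissible set of $(A,a)$-rules, possibly empty. It is *complete* if every word of $[A]$ that begins with $a$ lies in $a[\beta]$ for some good rule $A\to a\beta$ of the menu.

The learner never tests whether something is genuine, good or complete.

**Lemma 6** *In time polynomial in $|\Sigma|$ and $m$, one can construct a set $N$ of candidates in which every label occurs, and for each $(A,a)\in N\times\Sigma$ a nonempty list of menus over $N$, such that every list of a genuine candidate contains a complete menu.*

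**Proof for $=$ and $\sim_{\rm d}$:** Suppose $[A]=L_{G_t}(Z)$. Say that $A\to aB_1\cdots B_k$ *imitates* the target rule $Z\to aZ_1\cdots Z_k$ if $[B_i]=L_{G_t}(Z_i)$ for all $i$. An imitation is good. Hence a menu is complete if it contains an imitation of every $(Z,a)$-rule of $G_t$.

Take $N=C$, so that each of these rules has an imitation over $N$. For equality, list one menu, consisting of all $(A,a)$-rules over $N$. For $\sim_{\rm d}$, list all menus with one rule. This suffices because $G_t$ then has at most one $(Z,a)$-rule. □

### 3.2　Equivalence check and deletion

Fix $E\in N$ with label $(\varepsilon,\varepsilon)$. Then $[E]=L_t$, so $E$ is genuine. The learner is shown in Fig. 1.

```
INPUT: a UPCS U;
OUTPUT: a grammar in G(~) for L_t;
begin
  construct N and the lists of Lemma 6;
  repeat
    H := (N, Σ, union of the first menus of all lists, E);
    submit H; if the answer is "yes", output H and stop;
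    let w be the counterexample;
    find a shortest nonempty factor x of w such that
        x ∈ L_H(A) △ [A] for some A ∈ N, and fix such an A;
    let a be the first letter of x;
    if x ∈ L_H(A) then
      (D1) take the first rule of a derivation of x from A,
           and delete it from the first menu for (A,a);
    else
      (D2) delete the first menu from the list for (A,a);
      (D3) if that list is now empty, delete A, its lists,
           and every rule in which A occurs;
    endif
  until (forever)
end.
```

Figure 1: The learner

### 3.3　Correctness and complexity

Menus are admissible, and by locality rules from different lists are inequivalent. Thus every hypothesis lies in $\mathcal G(\sim)$.

**Lemma 7** *No genuine candidate is ever deleted, and each of its lists always contains a complete menu.*

**Proof:** This holds initially by Lemma 6. Suppose it holds at the start of a round. Then $E\in N$, and the counterexample $w$ is a nonempty word in $L_H(E)\mathbin\triangle[E]$. So $x$ and $A$ exist. Write $x=ay$. By the minimality of $x$, the sets $L_H(B)$ and $[B]$ agree on all nonempty factors of $y$, for every $B\in N$. Neither set contains $\varepsilon$. Therefore
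$$y\in L_H(\beta)\iff y\in[\beta]\qquad(\beta\in N^*,\ |\beta|\le2).\tag{1}$$

In (D1), the deleted rule $A\to a\beta$ satisfies $y\in L_H(\beta)$. By (1), $x\in a[\beta]$, whereas $x\notin[A]$. So the rule is not good.

In (D2), we have $x\in[A]$, but no rule $A\to a\beta$ of the deleted menu satisfies $y\in L_H(\beta)$. By (1), none satisfies $x\in a[\beta]$. So the menu is not complete.

In (D3), the emptied list therefore had no complete menu. So $A$ is not genuine, and no rule containing $A$ is good.

Deleting rules that are not good leaves a complete menu complete, so the assertion holds after the round. □

**Lemma 8** *The learner outputs a grammar for $L_t$ in polynomial time.*

**Proof:** By Lemma 7, every round can be carried out. Each counterexample decreases $\sum_M(1+|M|)$, where $M$ ranges over the entries of all lists. This sum is initially polynomial by Lemma 6, so the answer "yes" comes after polynomially many rounds. A round needs at most $|N||w|^2$ membership queries and one parsing table for $w$ in $H$, and so takes polynomial time. □

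For $=$ and $\sim_{\rm d}$, the learner makes $O(|\Sigma|m^3)$ equivalence queries.

### 3.4　Menus for the other relations

**Proof of Lemma 6 in general:** Let $N$ contain $2m+5$ candidates with each label, and fix $(A,a)$. The *guests* of an $(A,a)$-rule are its nonterminals other than $A$. Two rules are *disjoint* if they share no guest. A rule $A\to a\beta$ has one of eight *shapes*,
$$\beta=\varepsilon,\ A,\ AA,\ X,\ AX,\ XA,\ XX,\ XY,$$
where $X$ and $Y$ stand for distinct guests. Invariance has the following consequence.

> $(*)$ If two disjoint $(A,a)$-rules $r,r'$ are equivalent, then every $(A,a)$-rule with the shape of $r$ or of $r'$ is equivalent to them.

Indeed, let $q$ have the shape of $r$. Using fresh nonterminals, choose $q'$ with the shape of $r'$, disjoint from both $q$ and $r$. The pairs $(q,q')$ and $(r,q')$ are images of $(r,r')$ under permutations, so $q\sim q'\sim r$. The case of $r'$ is symmetric.

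Form a set $R$ of pairwise disjoint $(A,a)$-rules over $N$, with one rule for each shape and each assignment of labels to its guests. This uses $2m+4$ guests with each label, so $N$ is large enough, and $|R|=3+4m+m^2$. List the maximal admissible subsets of $R$, which are obtained by choosing one rule from each equivalence class of $R$. By $(*)$, a class with more than one member contains all the rules of $R$ of some shape. There are thus at most eight such classes, and the list has at most $|R|^8$ entries.

Now suppose $[A]=L_{G_t}(Z)$. By invariance, we may rename the target's nonterminals so that $Z$ is called $A$. Map each $(A,a)$-rule of $G_t$ to the rule of $R$ with the same shape that has a guest labelled $c(Z')$ in place of each guest $Z'$. The image imitates the original. If two images were distinct and equivalent, $(*)$ would make two distinct rules of $G_t$ equivalent. So the images form an admissible set. Some listed menu contains this set, and that menu is complete. □

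This completes the proof of Theorem 4.

## 4　A counterexample to the unrestricted statement

**Theorem 9** *There is an invariant relation $\sim$ over six letters, decidable in linear time, with the following property. For every $n\ge1$ there are $2^n$ unique path CFGs in $\mathcal G(\sim)$, each with $O(n)$ rules and with a common UPCS of size $O(n^2)$, on which every learner with hypotheses in $\mathcal G(\sim)$ needs at least $2^n-1$ queries in the worst case. This holds even if all counterexamples have length at most $3n+2$.*

Let $\Sigma=\{0,1,s,t,f,\#\}$. Give each rule a key as follows, and call two rules equivalent when their keys are equal. This relation is invariant and decidable in linear time.

| Rule | Key |
|---|---|
| $A\to b\beta$, where $b\in\{0,1\}$ and $\beta$ has length at most 1 | $b\beta$ |
| $A\to cB$, where $c\in\{s,t\}$ | $cA$ |
| $A\to fBD$ | $fB$ |
| any other rule | $\#$ |

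For $1\le k\le n$ and $b\in\{0,1\}$, let $W_{k,b}=b\{0,1\}^{k-1}$, and put
$$K=\{\#\}\ \cup\ f0\{0,1\}^n\ \cup\ \bigcup_{k,b}t^{2k+b}s\,W_{k,b}.$$
We show that no grammar in $\mathcal G(\sim)$ generates $K$, although $K-\{f0z\}$ is a possible target for every $z\in\{0,1\}^n$.

**Lemma 10** *For every $H\in\mathcal G(\sim)$, the set $L(H)\mathbin\triangle K$ contains a word of length at most $3n+2$.*

**Proof:** Suppose not, and let $S$ be the start symbol of $H$. Since $\#\in L(H)$, the grammar contains $S\to\#$, whose key is $\#$. All its other rules therefore belong to the first three rows of the table.

First, *each word of $\{0,1\}^+$ is derived from at most one nonterminal.* For a letter $b$, only one rule can have key $b$. A derivation of a longer word $bx$ starts with a rule $A\to bB$ in which $B$ derives $x$. By induction $B$ is unique, and only one rule can have key $bB$.

Second, *no nonterminal derives words of both $W_{k,0}$ and $W_{k,1}$.* Each nonterminal has at most one $s$-rule and one $t$-rule, each with a single nonterminal on the right. Hence all derivations of words with prefix $t^{2k+b}s$ pass through the same form $t^{2k+b}sY_{k,b}$. Since $L(H)$ agrees with $K$ up to length $3n+2$, the nonterminal $Y_{k,b}$ exists, derives all of $W_{k,b}$, and derives no word of $W_{k,1-b}$. By the first claim, no other nonterminal derives a word of $W_{k,b}$.

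Now choose bits $y_1,\dots,y_n$ in order. At stage $i$, at most one nonterminal $B$ derives $0y_1\cdots y_{i-1}$, and for this $B$ there is at most one rule $S\to fBD$. By the second claim, we can choose $y_i$ so that $D$ derives no word of $W_{n+1-i,\,y_i}$. If there is no such $B$ or no such rule, put $y_i=0$.

A derivation of $f0y_1\cdots y_n$ would start with a rule $S\to fBD$ in which $B$ derives $0y_1\cdots y_{i-1}$ and $D$ derives $y_i\cdots y_n$, for some $1\le i\le n$. The choice of $y_i$ excludes this. So this word, of length $n+2$, lies in $K-L(H)$, a contradiction. □

**Proof of Theorem 9:** For $z\in\{0,1\}^n$, let $G_z$ have start symbol $T_0$ and the following rules, where $b,b'\in\{0,1\}$:
$$
\begin{aligned}
&X_{1,b}\to b, && X_{k+1,b}\to bX_{k,b'}\quad(1\le k<n),\\
&T_j\to tT_{j+1}\quad(0\le j\le 2n), && T_{2k+b}\to sX_{k,b}\quad(1\le k\le n),\\
&T_0\to\#, && T_0\to fX_{i,0}X_{n+1-i,\,1-z_i}\quad(1\le i\le n).
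\end{aligned}
$$
The keys are distinct, so $G_z\in\mathcal G(\sim)$. The nonterminal $X_{k,b}$ generates $W_{k,b}$. The $i$-th $f$-rule thus yields the words $f0y$ with $y\in\{0,1\}^n$ and $y_i\ne z_i$. Consequently
$$L(G_z)=K-\{f0z\}.$$
The context $(t^j,\varepsilon)$ is a unique path of $T_j$, and $(t^{2k+b}s,\varepsilon)$ is a unique path of $X_{k,b}$. Hence
$$U=\{t^{2k+b}s\,b^k\mid 1\le k\le n,\ b\in\{0,1\}\}$$
is a UPCS of every $G_z$.

Give the learner $U$. Answer its membership queries according to $K$, and answer each equivalence query with a word from Lemma 10. An answer is valid for $G_z$ unless the word queried or returned is $f0z$, so each query excludes at most one $z$. After fewer than $2^n-1$ queries, two targets with different languages remain, and no output is correct for both. □

Thus [8, Theorem 4] fails for this relation, even if the time bound may also depend polynomially on the size of the target grammar.

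## 5　Conclusions

One argument about a shortest error shows that all unique path CFGs are polynomial time learnable from a UPCS, membership queries and equivalence queries. The same argument keeps the hypotheses in $\mathcal G(\sim)$ whenever $\sim$ is local and invariant. Theorem 9 shows that locality cannot simply be omitted. We do not know whether invariance can be omitted for local relations.
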